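\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ep}{E^{\mathrm{pure}}}

\begin{document}
\title{How much does randomization matter in games with perfect information?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study what mixed strategies can achieve in finite games with perfect information and without Nature. The main result shows that every nonempty compact semialgebraic subset of $\bR^d$ is the set of payoffs of $d$ players, in a game with two additional players, across the subgame-perfect equilibria that are best for one of the additional players. The same holds with the set of all Nash equilibria in place of these equilibria. No other sets arise, and for $d\ge2$ one additional player is not enough, even if Nature is allowed. As an application, we characterize the payoffs of two given players across all subgame-perfect equilibria, when other players may be present: the possible sets are exactly the nonempty compact semialgebraic sets in which any two points are joined by a bounded number of segments. We also show that deciding whether mixing adds a subgame-perfect equilibrium payoff is $\exists\bR$-complete when the number of players is part of the input.
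\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}\label{sec-intro}

Mixed strategies are usually associated with secrecy. A player randomizes so that an opponent who cannot see her action cannot predict it either. In a finite game with perfect information nothing is hidden, and backward induction gives a subgame-perfect equilibrium (SPE) in pure strategies. A player who is indifferent may still randomize, however, and doing so changes the incentives of those who move before her. \citet{CHSX2019} show that nothing is gained in this way in two-player zero-sum games. They also give a non-zero-sum example in which a player does better in a mixed SPE than in any pure one, and they observe that mixing can matter even when the pure SPE payoff is unique. This raises the question of how far the effect can go.

We show that, once two players are added, it goes as far as in games with simultaneous moves. The equilibrium payoffs of a finite game always form a nonempty compact semialgebraic set. Let $K\subset\bR^d$ be any such set. Theorem~\ref{thm-main} gives a finite game with perfect information and without Nature, with players $1,\dots,d$ and two additional players $Y$ and $Z$, in which $K$ is exactly the set of payoffs of players $1,\dots,d$ in the SPEs that are best for $Y$. Every pure SPE is strictly worse for $Y$. A variant of the game has $K$ as the set of their payoffs in all Nash equilibria. The number of additional players does not depend on $K$ or on $d$, and Theorem~\ref{thm-sharp} shows that it cannot be lowered for any $d\ge2$.

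Two obstacles have to be overcome. First, each node of a tree is reached in only one way, so a mixing probability cannot be reused elsewhere in the game. A subgame passes only its $d+2$ payoffs to the earlier nodes. We therefore build the whole set $K$ by a sequence of geometric transformations, each of which uses one indifference condition. Second, unwanted equilibria cannot be avoided, because the set of SPEs is connected. We confine their errors to a narrow cone of directions that are costly for the additional players, and we show that this control survives every step.

The result has two immediate implications. The Nash equilibrium payoffs of any finite normal-form game can be reproduced with two more players but no hidden or chance moves. Moreover, every real algebraic number is the highest SPE payoff of a player in some three-player game with perfect information and rational payoffs.

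The closest earlier work concerns normal-form games. \citet{Bubelis1979} obtained all real algebraic numbers as equilibrium payoffs, and \citet{Datta2003} obtained all real algebraic varieties, up to isomorphism, as sets of completely mixed equilibria. \citet{Levy2016} and \citet{VV2016} showed that nonempty compact semialgebraic sets are projections of sets of equilibria or of equilibrium payoffs. \citet{Vigeral} proved that for payoff sets no additional player is needed when $d\ge3$; the two-player case is in \citet{LSV2011}. All these constructions use simultaneous moves.

Results for perfect information have mostly pointed toward simplicity. \citet{DRS2004} proved that the SPEs form a contractible set. \citet{LRTZ2006} gave the recursion for SPE payoffs that we use, and showed that with two players and no Nature the payoff set is a finite union of rectangles. For games on graphs, \citet{UW2011} used threats to exit in order to fix mixing probabilities, and \citet{HS2020} used such threats to multiply probabilities and prove $\exists\bR$-completeness for stationary equilibria. We borrow the use of exit threats from these two papers. The latter construction relies on nodes that can be reached along several routes, which a tree does not have.

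The main result also applies to the set of all SPE payoffs. Theorem~\ref{thm-whole} describes exactly which sets can be the SPE payoffs of two given players. For three or more given players it provides a necessary condition and a sufficient condition, which do not coincide. Theorem~\ref{thm-complexity} shows that it is $\exists\bR$-complete to decide whether mixing adds an SPE payoff, when the number of players is not fixed. Our finite games necessarily have ties. Proposition~\ref{prop-robust} shows that, if one player has a continuum of actions, the gap between pure and mixed equilibria can persist on an open set of payoff functions.

Section~\ref{sec-model} sets up the model, and Section~\ref{sec-example} illustrates the basic mechanism. Section~\ref{sec-result} proves the main result and its sharpness. Section~\ref{sec-whole} turns to the set of all SPE payoffs. Section~\ref{sec-discussion} discusses complexity and robustness. The Appendix proves a lemma on planar sets.

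\section{Model}\label{sec-model}

\subsection{Finite dynamic games}

Unless stated otherwise, a \emph{game} is a finite rooted tree with one player moving at each nonterminal node and a payoff vector at each terminal node. All past moves are observed. Nature is absent unless it is mentioned. When it is present, it chooses each successor of its nodes with a fixed positive probability.

A vector $p$ also denotes the game that ends at once with payoff $p$. We write $[G_0,G_1]_i$ for the game in which player $i$ chooses between the games $G_0$ and $G_1$.

Most of our games have players $1,\dots,d,Y,Z$. A payoff vector is then written as $p=(x,y,z)\in\bR^d\times\bR\times\bR$, with $\pi p=x$, $p_Y=y$ and $p_Z=z$. The unit vectors are $e_1,\dots,e_d,e_Y,e_Z$. When $t$ is a real number, $(t,y,z)$ stands for $te_1+ye_Y+ze_Z$. The norm is the maximum norm.

\subsection{Strategies and equilibrium payoffs}

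As in \citet{CHSX2019}, a mixed strategy assigns a distribution over successors to each node of the player. Let $N(G)$, $E(G)$ and $\Ep(G)$ be the sets of payoff vectors of the Nash equilibria, the SPEs and the pure SPEs of $G$. Thus $\emptyset\ne\Ep(G)\subset E(G)\subset N(G)$. Let $E^Y(G)$ be the set of points of $E(G)$ at which the payoff of $Y$ is largest.

We use two elementary facts about $G=[G_0,G_1]_i$. In both, $\lambda$ is the probability that $G_1$ is chosen.
\begin{enumerate}
\item[(F1)] $E(G)$ consists of the points $(1-\lambda)a+\lambda b$ with $a\in E(G_0)$, $b\in E(G_1)$ and $\lambda\in[0,1]$, such that $a_i\ge b_i$ if $\lambda<1$, and $b_i\ge a_i$ if $\lambda>0$.
\item[(F2)] Every point of $N(G)$ has the form $(1-\lambda)a+\lambda b$ with $a\in N(G_0)$, $b\in N(G_1)$ and $\lambda\in[0,1]$, where $a_i=b_i$ if $0<\lambda<1$. If $G_1$ is a terminal node and $\lambda<1$, then $a_i\ge b_i$.
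\end{enumerate}
The first is backward induction. The second holds because a Nash equilibrium induces a Nash equilibrium in each subgame that it reaches with positive probability. For a subgame that is not reached, any Nash equilibrium payoff can be inserted in the formula.

\begin{defn}
A subset of $\bR^d$ is \emph{semialgebraic} if it is a finite Boolean combination of sets $\{P\ge0\}$, where $P$ is a real polynomial. It is \emph{basic} if it has the form $\{P_1\ge0,\dots,P_k\ge0\}$.
\end{defn}

By the Tarski--Seidenberg theorem, a set defined from polynomial inequalities by Boolean operations and real quantifiers is semialgebraic. Hence $N(G)$, $E(G)$, $E^Y(G)$ and their projections are nonempty, compact and semialgebraic, with or without Nature. We also use the finiteness theorem: every closed semialgebraic set is a finite union of basic sets \citep[Theorem~2.7.2]{BCR1998}.

\section{An example}\label{sec-example}

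Consider three players $1,Y,Z$ and the games
$$G_L=\big[(0,1,-1),(1,0,-1)\big]_Z,\qquad G_R=\big[(0,0,0),(1,0,1)\big]_Y,$$
$$G=\big[\,[G_L,G_R]_1,\ (0,0,0)\,\big]_Z.$$
Player $Z$ first decides whether to exit. If he stays, player~1 chooses $G_L$ or $G_R$. Player $Y$ can earn a positive payoff only in $G_L$, where $Z$ earns $-1$. If player~1 chooses $G_L$ for sure, then $Z$ exits. So $Y$ earns $0$ in every pure SPE.

The last movers are indifferent, and
$$E(G_L)=\{(t,1-t,-1):t\in[0,1]\},\qquad E(G_R)=\{(t,0,t):t\in[0,1]\}.$$
Player~1 is willing to randomize exactly when the two values of $t$ agree. If she chooses $G_L$ with probability $\mu$, then $Z$ is willing to stay exactly when $\mu\le t/(1+t)$. The highest SPE payoff of $Y$ is therefore
$$\max_{0\le t\le1}\frac{t(1-t)}{1+t}=3-2\sqrt2.$$

The indifference of player~1 copies a number from one subgame to the other. The threat of $Z$ bounds $\mu$ from one side, and the interest of $Y$ pushes $\mu$ to that bound. The outcome is a nonlinear function of $t$. The next section makes this step repeatable.

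\section{Games with two additional players}\label{sec-result}

We prove the main result in Section~\ref{sec-main}, draw two consequences in Section~\ref{sec-app}, and show in Section~\ref{sec-sharp} that both additional players are needed.

\subsection{The main result}\label{sec-main}

\begin{thm}\label{thm-main}
Let $d\ge1$ and $K\subset\bR^d$. The following are equivalent.
\begin{enumerate}[(i)]
\item $K$ is nonempty, compact and semialgebraic.
\item $K=\pi E^Y(G)$ for some finite game $G$ with perfect information, without Nature, and with players $1,\dots,d,Y,Z$.
\item $K=\pi N(G)$ for some such game $G$.
\end{enumerate}
The game in (ii) can be chosen so that $E^Y(G)=K\times\{(0,0)\}$ and every pure SPE gives $Y$ the payoff $-1$. Its payoffs can in addition be chosen rational if $K$ is a finite union of basic sets defined by polynomials with rational coefficients.
\end{thm}

The proof has four steps.

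\subsubsection*{Step 1. Controlling the unwanted equilibria}

For $c\in\bR^{d+2}$, let $\ell(c)=-c_Y-c_Z$ be the joint loss of the additional players. For $\eps>0$, define the convex cone
$$C_\eps=\big\{c:\ \max(\|\pi c\|,\,c_Y,\,c_Z)\le\eps\,\ell(c)\big\}.$$
We have $\ell\ge0$ on $C_\eps$, so $C_\delta\subset C_\eps$ for $\delta\le\eps$. The cones have the following properties.
\begin{enumerate}
\item[(C1)] If $c\in C_\eps$ and $c_Z\ge0$, then $c_Y<0$ or $c=0$.
\item[(C2)] If $B$ is bounded, then $B-Le_Y$ and $B-Le_Z$ lie in $C_\eps$ for all large $L$.
\item[(C3)] Given $\eps$ and $\Lambda$, the following holds for all small $\delta$: if $c\in C_\delta$ and $\|r\|\le\Lambda\delta\ell(c)$, then $c+r\in C_\eps$.
\item[(C4)] If $D$ is a diagonal matrix with positive diagonal entries, then $DC_\delta\subset C_\eps$ for all small $\delta$.
\end{enumerate}
For (C1), note that $c_Y=-\ell(c)-c_Z\le0$, and that equality forces $\ell(c)=c_Z=0$ and hence $\pi c=0$. Property (C2) is immediate. For (C3), it suffices that $(1+\Lambda)\delta\le\eps(1-2\Lambda\delta)$. For (C4), given $c\in C_\delta$, put $q=(0,\min(c_Y,0),\min(c_Z,0))$. Then $\|c-q\|\le\delta\ell(c)\le\delta\ell(q)$ and $Dq\in C_\delta$. So (C3) applies to $Dq+D(c-q)$, with $\Lambda$ the ratio of the largest to the smallest diagonal entry.

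\begin{defn}
Let $S\subset\bR^{d+2}$ be nonempty and compact. A game $G$ is an \emph{$\eps$-model} of $S$ if
$$S\subset E(G)\qquad\text{and}\qquad N(G)\subset S+C_\eps.$$
The set $S$ is \emph{attainable} if it has an $\eps$-model for every $\eps>0$. A set $K\subset\bR^d$ is attainable if $K\times\{(0,0)\}$ is.
\end{defn}

Attainability is preserved by translations, by exchanging the roles of $Y$ and $Z$, and, by (C4), by multiplying the coordinates by positive numbers. Every convex polytope in the hyperplane $\{z=0\}$ is attainable, since we can let $Z$ choose a vertex.

\begin{lem}[exit]\label{lem-exit}
Let $V\in\{Y,Z\}$, and let $S\subset E(G)$ be nonempty and compact, with $s_V\ge0$ for all $s\in S$. Suppose that every $p\in N(G)$ with $p_V\ge0$ lies in $S+C_\eps$. Let $o$ be a vector with $o_V=0$ and $o-S\subset C_\eps$. Then $[G,o]_V$ is an $\eps$-model of $S$, and $V$ earns at least $0$ in each of its Nash equilibria.
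\end{lem}

By (C2), such a vector $o$ exists with any prescribed $\pi o$. It suffices to give the other additional player a very low payoff.

\begin{proof}
By (F1), $S\subset E([G,o]_V)$. By (F2), a Nash equilibrium payoff is either $o$, which lies in $S+C_\eps$, or $(1-\lambda)p+\lambda o$ with $p\in N(G)$ and $p_V\ge0$. In the second case write $p=s+c$ with $s\in S$ and $c\in C_\eps$. Then
$$(1-\lambda)p+\lambda o=s+(1-\lambda)c+\lambda(o-s)\in S+C_\eps.\qedhere$$
\end{proof}

\begin{lem}[choice]\label{lem-choice}
Let $G_A$ and $G_B$ be $\delta$-models of $A$ and $B$, and let $i\in\{1,\dots,d\}$. Every Nash equilibrium payoff of $[G_A,G_B]_i$ has the form $(1-\lambda)a+\lambda b+c$, where $a\in A$, $b\in B$, $\lambda\in[0,1]$, $c\in C_\delta$, and
$$\lambda(1-\lambda)|a_i-b_i|\le\delta\ell(c).$$
\end{lem}

\begin{proof}
By (F2), the payoff is $(1-\lambda)(a+c')+\lambda(b+c'')$ with $c',c''\in C_\delta$. Put $c=(1-\lambda)c'+\lambda c''$. The inequality is trivial if $\lambda\in\{0,1\}$. Otherwise $a_i+c'_i=b_i+c''_i$, so
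$$\lambda(1-\lambda)|a_i-b_i|\le\lambda(1-\lambda)\,\delta\big(\ell(c')+\ell(c'')\big)\le\delta\ell(c).\qedhere$$
\end{proof}

The next lemma is the general form of the example.

\begin{lem}[crossing]\label{lem-cross}
Let $A\subset\{z<0\}$ and $B\subset\{z>0\}$ be attainable, and let $i\in\{1,\dots,d\}$. Call a segment $[a,b]$ \emph{matched} if $a\in A$, $b\in B$ and $a_i=b_i$. Let $S$ be the set of points at which matched segments cross $\{z=0\}$, and suppose that $S\neq\emptyset$. Fix $\eps>0$ and assume:
\begin{enumerate}[(a)]
\item $b-a\in C_\eps$ for every matched segment $[a,b]$;
\item there is $\Lambda$ such that, for all $a\in A$, $b\in B$ and $\lambda\in[0,1]$, the point $(1-\lambda)a+\lambda b$ lies in $S+C_\eps$ or within distance $\Lambda\lambda(1-\lambda)|a_i-b_i|$ of a matched segment.
\end{enumerate}
Then $S$ has an $\eps$-model.
\end{lem}

\begin{proof}
Take $\delta$-models of $A$ and $B$, with $\delta\le\eps$ to be chosen, and let $G=[G_A,G_B]_i$. The set $S$ is compact, and $S\subset E(G)$ by (F1). By Lemma~\ref{lem-exit} with $V=Z$, it suffices to show that a Nash equilibrium payoff of $G$ lies in $S+C_\eps$ if it gives $Z$ at least $0$. Write this payoff as $p+c$, with $p=(1-\lambda)a+\lambda b$ as in Lemma~\ref{lem-choice}. Then $p_Z\ge-c_Z\ge-\delta\ell(c)$.

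If $p\in S+C_\eps$, we are done. Otherwise (b) gives a point $p'$ on a matched segment $[a',b']$ with $\|p-p'\|\le\Lambda\delta\ell(c)$. Let $s\in S$ be the crossing point of that segment. If $p'_Z\ge0$, then $p'-s$ is a nonnegative multiple of $b'-a'$, so it lies in $C_\eps$ by (a). If $p'_Z<0$, then
$$\|p'-s\|\le\Lambda'|p'_Z|\le\Lambda'(1+\Lambda)\delta\ell(c),\qquad\text{where }\Lambda'=\max_{a\in A,\,b\in B}\frac{\|b-a\|}{b_Z-a_Z}.$$
In both cases $p\in S+C_\eps+r$ for some $r$ with $\|r\|\le(\Lambda+\Lambda'(1+\Lambda))\delta\ell(c)$. The constant does not depend on $\delta$. For small $\delta$, (C3) gives $c+r\in C_\eps$, and hence $p+c\in S+C_\eps$.
\end{proof}

\subsubsection*{Step 2. Polynomial transformations}

We first move each point of an attainable set by an amount that depends on one of its coordinates.

\begin{lem}[shear]\label{lem-shear}
Let $S\subset\{z=0\}$ be attainable, let $i\in\{1,\dots,d\}$, and let $J$ be a compact interval containing $s_i$ for all $s\in S$. Let $\gamma^1,\dots,\gamma^n:J\to\{p:p_i=p_Z=0\}$ be Lipschitz. If
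$$\Gamma=\{te_i+\gamma^k(t):t\in J,\ 1\le k\le n\}$$
is attainable, then so is $S'=\{s+\gamma^k(s_i):s\in S,\ 1\le k\le n\}$.
\end{lem}

\begin{proof}
Fix $\eps$. Let $D$ double every coordinate except the $i$th. The sets
$$A=DS+Le_Y-e_Z,\qquad B=D\Gamma-Le_Y+e_Z$$
are attainable for every $L$. Matched segments cross $\{z=0\}$ at their midpoints, and these midpoints form $S'$. We check the assumptions of Lemma~\ref{lem-cross} for large $L$.

For $a\in A$, $b\in B$, $s'\in S'$ and $p=(1-\lambda)a+\lambda b$, the vectors
$$b-a+2Le_Y\qquad\text{and}\qquad p-s'+(2\lambda-1)Le_Y$$
lie in a bounded set that does not depend on $L$. By (C2), for large $L$ we obtain (a), and also $p\in S'+C_\eps$ whenever $\lambda\ge3/4$.

If $\lambda<3/4$, slide $b$ along its curve to the point $b'\in B$ with $b'_i=a_i$. Let $\Lambda_0$ be a Lipschitz constant for the $n$ curves that form $B$. The distance from $p$ to the matched segment $[a,b']$ is at most $\lambda\Lambda_0|a_i-b_i|\le4\Lambda_0\lambda(1-\lambda)|a_i-b_i|$. This proves (b).
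\end{proof}

\begin{lem}\label{lem-curve}
For every polynomial $q$ in one variable and every nondegenerate compact interval $J$, the curve $\{(t,q(t),0):t\in J\}$ is attainable.
\end{lem}

\begin{proof}
Let $\cL$ be the set of Lipschitz functions $f$ on $J$ for which $\{(t,f(t),0):t\in J\}$ is attainable. It contains the affine functions, and it is closed under addition by Lemma~\ref{lem-shear}. If $f\in\cL$ and $k$ is a constant, then the curves $(t,f(t),k)$ and $(t,k,f(t))$ are attainable, by translation and by exchanging $Y$ and $Z$.

Suppose that $\alpha(t)=(t,\alpha_Y(t),\alpha_Z(t))$ and $\beta(t)=(t,\beta_Y(t),\beta_Z(t))$ are attainable Lipschitz curves on $J$, with $\alpha_Y>\beta_Y$ and $\alpha_Z<0<\beta_Z$. We claim that
\begin{equation}\label{eq-cross}
\frac{\alpha_Y\beta_Z-\alpha_Z\beta_Y}{\beta_Z-\alpha_Z}\in\cL.
\end{equation}
This Lipschitz function is the $y$-coordinate at which $[\alpha(t),\beta(t)]$ crosses $\{z=0\}$. Fix $\eps$, and multiply both $\alpha_Z$ and $\beta_Z$ by a small $\eta>0$. The curves remain attainable and the crossing points do not change. Since $\beta_Y-\alpha_Y$ is bounded above by a negative number, assumption (a) of Lemma~\ref{lem-cross} holds for $i=1$ and small $\eta$. Let $\Lambda_0$ be a Lipschitz constant for both curves. The distance from $(1-\lambda)\alpha(t)+\lambda\beta(t')$ to one of the matched segments at $t$ and $t'$ is at most
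$$\Lambda_0\min(\lambda,1-\lambda)|t-t'|\le2\Lambda_0\lambda(1-\lambda)|t-t'|.$$
So (b) holds as well, which proves \eqref{eq-cross}.

Fix a nonconstant affine function $m:J\to(0,1/2)$. Applying \eqref{eq-cross} to $\alpha=(t,1,2m-1)$ and $\beta=(t,-1,1)$ gives
$$g=\frac{m}{1-m}\in\cL.$$
If $f\in\cL$ is positive, applying it to $\alpha=(t,f,-1)$ and $\beta=(t,0,g)$ gives
$$\frac{fg}{1+g}=mf\in\cL.$$
For an arbitrary $f\in\cL$, write $mf=m(f+k)+(-k)m$ with a large constant $k$. Again $mf\in\cL$. Every nonconstant polynomial is the sum of a constant and of $m$ times a polynomial of lower degree. Induction on the degree completes the proof.
\end{proof}

\begin{lem}\label{lem-poly}
If $S\subset\{z=0\}$ is attainable and $P$ is a polynomial on $\bR^d$, then $\{(x,y+P(x),0):(x,y,0)\in S\}$ is attainable.
\end{lem}

\begin{proof}
If $P$ depends only on $x_1$, this follows from Lemmas~\ref{lem-shear} and~\ref{lem-curve}. For $2\le j\le d$ and $\kappa\in\bR$, the map that replaces $x_1$ by $x_1+\kappa x_j$ also preserves attainability in $\{z=0\}$. To see this, apply Lemma~\ref{lem-shear} with $i=j$ and $\gamma^1(t)=\kappa te_1$, for which $\Gamma$ is a segment. We can thus replace $x_1$ by $\xi=x_1+\kappa_2x_2+\dots+\kappa_dx_d$, add $q(\xi)$ to $y$, and undo the replacement. So the lemma holds for $P=q(\xi)$, and hence for all finite sums of such polynomials.

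It is classical that every polynomial is such a sum. Indeed, regard $\xi^k$ as a polynomial in $(\kappa_2,\dots,\kappa_d)$. Its coefficients are positive integer multiples of the monomials of degree $k$ in $x$, and each monomial occurs. Interpolation on the grid $\{0,\dots,k\}^{d-1}$ expresses each coefficient as a rational linear combination of the corresponding powers $\xi^k$.
\end{proof}

\subsubsection*{Step 3. Inequalities and unions}

\begin{lem}\label{lem-cut}
If $K\subset\bR^d$ is attainable, $P$ is a polynomial, and $K\cap\{P\ge0\}\ne\emptyset$, then $K\cap\{P\ge0\}$ is attainable. In particular, every nonempty compact basic set is attainable.
\end{lem}

\begin{proof}
By Lemma~\ref{lem-poly}, $S=\{(x,P(x),0):x\in K\}$ is attainable. Put $S_+=S\cap\{y\ge0\}$. By Lemma~\ref{lem-exit} with $V=Z$, the set $S$ has an $\eps$-model $G$ with $p_Z\ge0$ for all $p\in N(G)$. Write such a point as $p=s+c$ with $s\in S$ and $c\in C_\eps$. Then $c_Z\ge0$, so $p_Y\le s_Y$ by (C1). Hence $p_Y\ge0$ implies $s\in S_+$. Lemma~\ref{lem-exit} with $V=Y$ now gives an $\eps$-model of $S_+$. So $S_+$ is attainable, and Lemma~\ref{lem-poly} with $-P$ proves the first statement. For the second, start from a box containing the set and impose its inequalities one at a time.
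\end{proof}

Unions need care, because a player who chooses between two sets may also randomize between them. We separate the sets first and bring them together afterwards.

\begin{lem}\label{lem-union}
If $K,K'\subset\bR^d$ are attainable, then so is $K\cup K'$.
\end{lem}

\begin{proof}
Identify $\bR^d$ with $\bR^d\times\{(0,0)\}$. Suppose first that there is $\Lambda$ such that
\begin{equation}\label{eq-sep}
\|a-b\|\le\Lambda|a_1-b_1|\qquad\text{for all }a\in K,\ b\in K'.
\end{equation}
Take $\delta$-models $G$ of $K$ and $G'$ of $K'$ of the form given by Lemma~\ref{lem-exit} with $V=Z$. Choose their exit vectors to give player~1 less than any point of $K\cup K'$. Each exit vector is an SPE payoff of its model, since $Z$ is indifferent between it and the points of the modeled set. By (F1), $K\cup K'\subset E([G,G']_1)$.

Write a Nash equilibrium payoff of $[G,G']_1$ as in Lemma~\ref{lem-choice}. The distance from $(1-\lambda)a+\lambda b$ to $\{a,b\}$ is
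$$\min(\lambda,1-\lambda)\|a-b\|\le2\Lambda\lambda(1-\lambda)|a_1-b_1|\le2\Lambda\delta\ell(c).$$
By (C3), $[G,G']_1$ is an $\eps$-model of $K\cup K'$ for small $\delta$.

If $d=1$, then \eqref{eq-sep} always holds. Let $d\ge2$, and choose $R>0$ with $K\cup K'\subset[-R,R]^d$. The sets $K$ and $K'+3Re_1$ satisfy \eqref{eq-sep}, so their union $U$ is attainable. The set
$$\Gamma=\{x:\ x_1(x_1+3R)=0,\ |x_2|\le R,\ x_j=0\text{ for }j\ge3\}$$
is attainable by Lemma~\ref{lem-cut}. Lemma~\ref{lem-shear}, with $i=2$, $\gamma^1=0$ and $\gamma^2=-3Re_1$, shows that $U\cup(U-3Re_1)$ is attainable. Its intersection with $\{x_1^2\le R^2\}$ is $K\cup K'$, which is attainable by Lemma~\ref{lem-cut}.
\end{proof}

\subsubsection*{Step 4. Conclusion}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
We saw in Section~\ref{sec-model} that each of (ii) and (iii) implies (i). Assume (i), and put $K_0=K\times\{(0,0)\}$. By the finiteness theorem, $K$ is a finite union of nonempty compact basic sets. So it is attainable, by Lemmas~\ref{lem-cut} and~\ref{lem-union}. Lemma~\ref{lem-exit} gives a $1$-model $G_0$ of $K_0$ with $p_Z\ge0$ on $N(G_0)$. By (C1),
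\begin{equation}\label{eq-top}
K_0\subset E(G_0),\qquad\text{and}\qquad p_Y<0\ \text{ for all }p\in N(G_0)\setminus K_0.
\end{equation}
Hence $E^Y(G_0)=K_0$, which proves (ii).

To obtain the statement on pure equilibria, let $R>0$ exceed all payoffs of $Z$ in $G_0$, and put
$$H=\Big[(0,-1,R),\ \big[(1,-1,R),(-1,-1,-R)\big]_Y\Big]_1,\qquad G=[G_0,H]_Z.$$
Both pure SPEs of $H$ give $Z$ the payoff $R$. So $Z$ chooses $H$ in every pure SPE of $G$, and $Y$ earns $-1$. If instead $Y$ randomizes evenly in $H$, then player~1 is indifferent, and $(0,-1,0)\in E(H)$. Thus $K_0\subset E(G)$. Since $Y$ earns $-1$ throughout $H$, (F2) shows that $G$ also satisfies \eqref{eq-top}.

The construction uses the coefficients of the defining polynomials, rational operations, and choices that can be made rational: the boxes, the intervals, the function $m$, the exit vectors, and constants that only have to be large or small enough. This proves the statement on rational payoffs.

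For (iii), fix $v\in K$, and put
$$H^*=\big[(v,1,1),(v,0,0)\big]_Z,\qquad G^*=[G_0,H^*]_Y.$$
We have $N(H^*)=\{(v,1,1)\}$, while $p_Y\le0$ on $N(G_0)$. By (F2), a Nash equilibrium payoff of $G^*$ is either $(v,1,1)$ or a point of $N(G_0)$. Player $Y$ secures $0$ by choosing $H^*$, so in the second case the payoff lies in $K_0$. Conversely, each point of $K_0$ is in $N(G^*)$: let $Y$ choose $G_0$, let an SPE with that payoff be played there, and let $Z$ choose $(v,0,0)$ in the unreached subgame $H^*$. Hence $\pi N(G^*)=K$.
\end{proof}

\subsection{Simultaneous moves and algebraic payoffs}\label{sec-app}

The Nash equilibrium payoffs of a finite normal-form game form a nonempty compact semialgebraic set. Part (iii) of Theorem~\ref{thm-main} therefore gives the following.

\begin{coro}
For every finite normal-form game with $d$ players, there is a finite game with perfect information, without Nature and with two additional players, in which the original players have the same set of Nash equilibrium payoff vectors.
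\end{coro}

In a two-player game without Nature, the highest SPE payoff of a player is one of her terminal payoffs \citep{LRTZ2006}. A third player changes this completely.

\begin{coro}
A real number is the highest SPE payoff of a player in some finite three-player game with perfect information, without Nature and with rational payoffs, if and only if it is algebraic.
\end{coro}

\begin{proof}
Necessity follows from the Tarski--Seidenberg theorem with rational coefficients. If $\alpha$ is algebraic, then $\{\alpha\}$ is a basic set with rational coefficients. By Lemmas~\ref{lem-cut}, \ref{lem-poly} and~\ref{lem-exit} with $d=1$, the set $\{(\alpha,\alpha,0)\}$ has a $1$-model $G$ with rational payoffs and with $p_Z\ge0$ on $N(G)$. By (C1), the highest SPE payoff of $Y$ is $\alpha$.
\end{proof}

\subsection{The need for two additional players}\label{sec-sharp}

With simultaneous moves, no additional player is needed when $d\ge3$ \citep{Vigeral}. With perfect information, two are needed, even for a single arc.

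\begin{thm}\label{thm-sharp}
Let $d\ge2$ and $K=\{(t,t^2,\dots,t^d):0\le t\le1\}$. No finite game $G$ with perfect information and players $1,\dots,d,Y$, with or without Nature, satisfies $\pi E^Y(G)=K$ or $\pi N(G)=K$.
\end{thm}

\begin{proof}
We use three properties of $K$: it is uncountable, it contains no nondegenerate segment, and any two of its points differ in every coordinate.

A \emph{path} is the distribution over terminal nodes induced by a strategy profile. It determines the behavior and the continuation payoff $u(h)$ at each node $h$ that it reaches with positive probability. For a node $h$ with mover $i$, define $\tau(h)$ as follows. In the SPE case, it is the maximum over the successors $h'$ of $h$ of the lowest SPE payoff of $i$ at $h'$. In the Nash case, it is the maximum of her minmax values at these successors. A path is an equilibrium path if and only if, at every reached node $h$ with a mover $i$ other than Nature,
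\begin{equation}\label{eq-path}
u_i(h')=u_i(h)\ge\tau(h)\qquad\text{for every reached successor $h'$ of $h$}.
\end{equation}
The condition is necessary because $i$ must be indifferent among the actions she uses, and can obtain at least $\tau(h)$ by deviating at $h$. For sufficiency, follow each unused action of a player by her worst SPE, or in the Nash case by strategies that minmax her. Backward induction over the reached nodes then shows that no deviation is profitable.

Suppose that one of the two equalities in the theorem holds. Call a path \emph{admissible} if it is the path of an SPE that is best for $Y$, or of a Nash equilibrium, according to the case. Given an admissible path, call a reached node $h$ \emph{tight} if its mover $i$ is in $\{1,\dots,d\}$ and $u_i(h)=\tau(h)$. Call a reached nonterminal node \emph{early} if neither it nor any of its predecessors is tight. Choose $\eta\in\{1,1/2,1/3,\dots\}$ so that $u_i(g)\ge\tau(g)+\eta$ at every early node $g$ whose mover $i$ is in $\{1,\dots,d\}$.

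We use the following replacement. Let $h$ be a reached node such that all its predecessors are early and no player randomizes at them. Replace the play from $h$ on by play that satisfies \eqref{eq-path} and has a payoff $u'$ with
$$\|\pi u'-\pi u(h)\|\le\eta\qquad\text{and}\qquad u'_Y\ge u_Y(h).$$
Then \eqref{eq-path} still holds at the predecessors of $h$, and the payoff of $Y$ does not fall. So the new path is admissible.

For each $x\in K$, choose an admissible path that gives $x$ to players $1,\dots,d$ and reaches as few nodes as possible. On this path no player randomizes at an early node. Otherwise, take such a node $h$ with no such predecessor, and two reached successors $h',h''$ with $u_Y(h')\ge u_Y(h'')$. Shifting probability from $h''$ to $h'$ preserves \eqref{eq-path} at $h$. If $\pi u(h')\ne\pi u(h'')$, small shifts give a segment in $K$. If $\pi u(h')=\pi u(h'')$, shifting all the probability gives an admissible path for $x$ that reaches fewer nodes. Both are impossible.

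Let $F$ be the set of reached nodes that are tight or terminal and have no tight predecessor. Only Nature randomizes before $F$, so
$$x=\sum_{h\in F}\rho(h)\,\pi u(h),$$
where $\rho(h)>0$ is the product of Nature's probabilities on the way to $h$. There are countably many pairs $(F,\eta)$, so one pair occurs for infinitely many $x\in K$. Since payoffs are bounded, two of these points $x\ne x'$ have continuation payoffs with $\|u(h)-u'(h)\|\le\eta$ for all $h\in F$.

Some $h\in F$ has $\pi u(h)\ne\pi u'(h)$. This node is not terminal, so it is tight on both paths, and $u_i(h)=u'_i(h)$ for its mover $i$. By symmetry, assume $u'_Y(h)\ge u_Y(h)$. In the first path, replace the play from $h$ on by that of the second. This gives a point of $K$ that differs from $x$ but has the same $i$th coordinate, a contradiction.
\end{proof}

\section{The set of all subgame-perfect equilibrium payoffs}\label{sec-whole}

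In Theorem~\ref{thm-main}, $E^Y(G)$ cannot be replaced by $E(G)$, which is connected. In this section we ask which connected sets occur.

\begin{defn}
A set $K$ has \emph{finite link diameter} if there is $n$ such that any two of its points are joined by a polygonal line in $K$ with at most $n$ segments. It is \emph{star-shaped with center} $v\in K$ if $[v,x]\subset K$ for all $x\in K$.
\end{defn}

\begin{thm}\label{thm-whole}
Consider finite games with perfect information.
\begin{enumerate}[(a)]
\item For every game $G$, with any number of players and with or without Nature, $E(G)$ has finite link diameter.
\item Let $K\subset\bR^d$ be nonempty and connected, and let it be a finite union of compact semialgebraic star-shaped sets. Then $K=\pi E(G)$ for some game $G$ with $d+2$ players and without Nature. If $K$ is star-shaped with center $v$, then $G$ can be chosen with a unique pure SPE payoff, which projects to $v$.
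\item A set $K\subset\bR^2$ is the set of SPE payoffs of two given players in some game, with any number of players and with or without Nature, if and only if it is nonempty, compact and semialgebraic and has finite link diameter. Four players and no Nature always suffice.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm-whole}]
(a) We use induction on the tree. Let $E_1,\dots,E_n$ be the SPE payoff sets at the successors of the root. If Nature moves at the root, then $E(G)$ is a weighted sum of these sets, and we can move one summand at a time.

Suppose that player $i$ moves at the root. Let $\tau=\max_k\min_{p\in E_k}p_i$. Choose $k_0$ attaining the maximum, and $w\in E_{k_0}$ with $w_i=\tau$. The set $E(G)$ consists of the convex combinations $\sum_k\lambda_kp^k$, with $p^k\in E_k$, in which the numbers $p_i^k$ with $\lambda_k>0$ are equal and at least $\tau$. Each such combination is joined by a segment in $E(G)$ to some $p^k$ with $p^k_i\ge\tau$.

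If $k=k_0$, join $p^k$ to $w$ inside $E_{k_0}\subset E(G)$. Otherwise, follow a polygonal line in $E_k$ from $p^k$ toward a point that minimizes the $i$th coordinate, and stop when this coordinate first equals $\tau$. The part traversed lies in $E(G)$, and so does the segment from its last point to $w$. By the induction hypothesis, every point of $E(G)$ is thus joined to $w$ by a bounded number of segments.

(b) Suppose first that $K$ is star-shaped with center $v$. Let $G$ be the game of Theorem~\ref{thm-main}(ii), with $E^Y(G)=K\times\{(0,0)\}$ and with pure SPE payoff $-1$ for $Y$. For any $\zeta\in\bR$, put $o=(v,0,\zeta)$ and $H=[G,o]_Y$. By (F1),
\begin{equation}\label{eq-star}
E(H)=\bigcup_{x\in K}\big[\,o,(x,0,0)\,\big],\qquad \pi E(H)=K,\qquad \Ep(H)=\{o\}.
\end{equation}

In the general case, the centers of two intersecting pieces are joined by two segments in $K$. Since $K$ is connected and the pieces are closed, some polygonal line in $K$ visits all the centers. We can therefore find points $v_0,\dots,v_n$ and write $K=K_1\cup\dots\cup K_n$, where each $K_j$ is either the segment $[v_{j-1},v_j]$ or a piece with center $v_{j-1}=v_j$. In either case, both $v_{j-1}$ and $v_j$ are centers of $K_j$.

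We construct games $G_j$ with two properties. First, $\pi E(G_j)=\{v_0\}\cup K_1\cup\dots\cup K_j$. Second, one of the players $Y,Z$ has a unique worst point in $E(G_j)$, and this point projects to $v_j$. Start with the terminal node $G_0=(v_0,0,0)$.

Given $G_{j-1}$, we may exchange $Y$ and $Z$ and translate the payoffs of $Y$ so that the player in question is $Y$ and her worst point $w$ has $w_Y=0$. Let $H$ be the game in \eqref{eq-star} for the set $K_j$ and the center $v_j$. Choose $\zeta$ below all other terminal payoffs of $Z$ in $H$ and $G_{j-1}$, and put $G_j=[G_{j-1},H]_Y$. Since $Y$ earns $0$ throughout $E(H)$, (F1) gives
$$E(G_j)=E(G_{j-1})\cup\bigcup_{b\in E(H)}[w,b].$$
The new segments project onto $K_j$, because $\pi w=v_{j-1}$ is a center of $K_j$. The point $(v_j,0,\zeta)$ is the unique worst point of $E(G_j)$ for $Z$. This completes the induction, and $\pi E(G_n)=K$.

(c) Projections preserve finite link diameter, so necessity follows from (a) and Section~\ref{sec-model}. Conversely, a set with the stated properties is connected. By Lemma~\ref{lem-plane} in the Appendix, it is a finite union of compact semialgebraic star-shaped sets. Now apply (b).
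\end{proof}

For example, a closed annulus is the set of SPE payoffs of two players, while a circle is not. In every dimension, the Hausdorff limits of the sets $\pi E(G)$ are exactly the nonempty compact connected sets. Indeed, such limits are connected by (a), and (b) applies to the union of the closed cubes of a fine grid that meet a given compact connected set.

We do not have an exact description of the sets $\pi E(G)$ for $d\ge3$. The condition in (b) is then not necessary. The SPE payoffs of the three players in the game $[G_L,G_R]_1$ of Section~\ref{sec-example} form a piece of a hyperbolic paraboloid. Only two lines of that surface pass through each point, so this set is not a finite union of star-shaped sets.

\section{Discussion}\label{sec-discussion}

\citet{CHSX2019} give conditions under which mixed strategies can be ignored. One might hope for a simple test that is necessary as well as sufficient for mixing to add no payoff. The next result shows that no polynomial-time test exists unless $\mathrm{P}=\exists\bR$. Here $\exists\bR$ is the class of problems that reduce in polynomial time to deciding whether a system of polynomial equations and inequalities with integer coefficients has a real solution. It contains NP.

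\begin{thm}\label{thm-complexity}
For finite games with perfect information, without Nature and with rational payoffs, where the number of players is part of the input, both of the following problems are $\exists\bR$-complete:
\begin{enumerate}[(a)]
\item Is $E(G)\ne\Ep(G)$?
\item Does a given player earn more in some mixed SPE than in every pure SPE?
\end{enumerate}
They remain so for games with a unique pure SPE payoff.
\end{thm}

\begin{proof}
The set $\Ep(G)$ is a list of terminal payoff vectors, and it can be computed backward in polynomial time. At a node of player $i$, keep those vectors from the lists of the successors that give $i$ at least her minimum on each of these lists. The SPE conditions are polynomial in the behavior probabilities and the continuation payoffs. So both problems are in $\exists\bR$.

For hardness we use the following problem, which \citet{AAM2022} proved to be $\exists\bR$-complete. Given equations of the forms $\xi_j=1$, $\xi_j+\xi_k=\xi_l$ and $\xi_j\xi_k=1$, decide whether they have a solution in $[1/2,2]^n$.

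First define a game called the core. Player $Y$ chooses either a spare terminal node or an index $j\in\{1,\dots,n\}$. After $j$, a player $M$ chooses $a\in\{1,2\}$, and then $Y$ chooses $b\in\{1,2\}$. Player $Y$ earns $1$ everywhere in the core. Player $M$ earns $1$ if $b=1$, and $0$ otherwise.

Put $\kappa=1/(6n)$. Consider the following conditions on a distribution $\mu$ over the terminal nodes of the core. For each $j$, require
$$\mu_{j12}=\mu_{j21}=\kappa,\qquad\kappa/2\le\mu_{j11}\le2\kappa.$$
For the three kinds of equations, require respectively
$$\mu_{j11}=\kappa,\qquad\mu_{j11}+\mu_{k11}=\mu_{l11},\qquad\mu_{j11}=\mu_{k22}.$$
Under these conditions $M$ uses both actions after each $j$. So $\mu$ is an SPE path of the core exactly when $M$ is indifferent, that is, when $\mu_{j11}\mu_{j22}=\kappa^2$ for all $j$. In that case $\xi_j=\mu_{j11}/\kappa$ solves the system. Conversely, a solution gives such a $\mu$, with $\mu_{j11}=\kappa\xi_j$ and $\mu_{j22}=\kappa/\xi_j$. The required masses sum to at most $3/4$, and the rest goes to the spare node.

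Using $\sum_\omega\mu_\omega=1$, write the linear conditions as a list of inequalities $\sum_\omega c_{r\omega}\mu_\omega\ge0$. For each $r$, add a player who earns $c_{r\omega}$ at the terminal node $\omega$ of the core. These players move in turn before the core. Each can pass or end the game with payoff $0$ for everyone.

If an SPE reaches the core with positive probability, then its path in the core satisfies all the inequalities. Conversely, any SPE of the core that satisfies them extends to an SPE in which all these players pass. A pure path violates $\mu_{j12}=\kappa$, so $\Ep(G)=\{0\}$. If the system has no solution, then $E(G)=\{0\}$. If it has one, then $Y$ earns $1$ in some SPE.
\end{proof}

The result of \citet{HS2020} for stationary equilibria on acyclic graphs needs only a fixed number of players. We do not know whether Theorem~\ref{thm-complexity} holds for a fixed number of players.

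A natural objection to all these games is that they have ties. In a finite game without Nature, generic payoffs give a unique SPE, and it is pure. The objection does not carry over to the continuous games of \citet{CHSX2019}, which have compact action sets, continuous payoffs and Borel strategies. There an earlier mover can restore the ties after any small perturbation.

\begin{prop}\label{prop-robust}
Let $K\subset\bR^d$ be compact, convex and semialgebraic, let $v\in K$, and let $\eps>0$. There is a finite-horizon game form with perfect information, compact action sets, $d+2$ players and no Nature, with the following property. For a nonempty open set of continuous payoff functions, in the supremum norm, the payoffs of players $1,\dots,d$ satisfy:
\begin{enumerate}[(a)]
\item in every pure SPE they are within $\eps$ of $v$;
\item in every mixed SPE they are within $\eps$ of $K$, and every point of $K$ occurs in some mixed SPE.
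\end{enumerate}
\end{prop}

\begin{proof}
Take the game $H$ in \eqref{eq-star} with $o=(v,0,-1)$, and let $u\in\bR^k$ be the array of its terminal payoffs. There are finitely many pure profiles, and the SPE correspondence of a finite tree has a closed graph. So we can choose $\eta$ with $0<2\eta<\min(\eps,1)$ such that the following holds for every array within $2\eta$ of $u$. Each pure SPE is also an SPE of $H$, and hence has a payoff within $2\eta$ of $o$. Each SPE payoff is within $\eps$ of $E(H)$.

Let $Z$ first choose $\theta\in\Theta=[-\eta,\eta]^k$. The tree of $H$ is then played with the payoff array $u+\theta+\psi(\theta)$. As $\psi:\Theta\to\bR^k$ ranges over the continuous functions with $\max\|\psi\|<\eta$, we obtain an open ball of payoff functions. The choice of $\eta$ gives (a). It also gives the first part of (b), because the $\eps$-neighborhood of $K$ is convex.

By Brouwer's theorem, $-\psi$ has a fixed point $\theta^*\in\Theta$. The subgame after $\theta^*$ is exactly $H$. Given $x\in K$, play there an SPE with payoff $(x,0,0)$. After every other $\theta$, play the first pure SPE in a fixed ordering of the pure profiles. This choice is Borel, since each profile is an SPE on a closed set of values of $\theta$. It gives $Z$ at most $-1+2\eta<0$. So choosing $\theta^*$ is optimal, and we have an SPE with payoff $(x,0,0)$.
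\end{proof}

\section{Appendix}\label{sec-appendix}

We prove the lemma used in Theorem~\ref{thm-whole}(c). It rests on two standard facts \citep[Chapter~2]{BCR1998}. First, over a short enough interval $(0,r]$, a semialgebraic subset of the plane is a union of graphs of, and bands between, finitely many ordered continuous semialgebraic functions. Second, a semialgebraic function of one variable is monotone and has constant sign on a short enough interval $(0,r]$.

\begin{lem}\label{lem-plane}
A compact semialgebraic set $K\subset\bR^2$ with finite link diameter is a finite union of compact semialgebraic star-shaped sets.
\end{lem}

\begin{proof}
For $q\in K$, the set $V(q)=\{x:[q,x]\subset K\}$ is compact, semialgebraic and star-shaped. By compactness, it suffices to cover a neighborhood in $K$ of each point of $K$ by finitely many such sets. Take the point to be the origin, which lies in $V(0)$. The two diagonals divide the plane into four closed cones. By symmetry we consider only $Q=\{|x_2|\le x_1\}$.

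Apply the first fact in the coordinates $(x_1,x_2/x_1)$. Since $K$ is closed, for small $r$ the set $K\cap Q\cap\{0<x_1\le r\}$ is a finite disjoint union of sets of the form
$$B=\{x:\ 0<x_1\le r,\ \alpha(x_1)\le x_2/x_1\le\beta(x_1)\},$$
where $-1\le\alpha\le\beta\le1$ are continuous and semialgebraic. Each set $B\cup\{0\}$ is closed. Fix one $B$, and put $B_\rho=B\cap\{x_1<\rho\}$ for $0<\rho\le r$.

We claim that $B\cup\{0\}$ contains a nondegenerate segment ending at $0$. Suppose not. Then $\alpha$ is not identically $-1$ near $0$, and $\beta$ is not identically $1$ near $0$. After shrinking $r$, we have $-1<\alpha\le\beta<1$, so each $B_\rho$ is open in $K$.

For every $\rho$ there is then $\rho'\in(0,\rho]$ such that no segment in $K$ joins $B_{\rho'}$ to $K\setminus B_\rho$. Otherwise there are such segments starting at points $q_n\in B_\rho$ with $q_n\to0$. Cut each at its first point outside $B_\rho$. The cut segment lies in $B\cup\{0\}$, and its last point is either $0$ or has first coordinate $\rho$. The first case is excluded by assumption. In the second case, a subsequence converges to a nondegenerate segment in $B\cup\{0\}$ ending at $0$, which is also excluded.

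By induction on $n$, the points joined to $0$ by at most $n$ segments in $K$ avoid some $B_{\rho_n}$ with $\rho_n>0$. Each $B_{\rho_n}$ is nonempty, so this contradicts finite link diameter. The claim follows.

By the claim, there is a constant $\kappa$ with $\alpha\le\kappa\le\beta$ near $0$. The functions $t(\beta(t)-\kappa)$ and $t(\kappa-\alpha(t))$ are semialgebraic, nonnegative near $0$, and tend to $0$ with $t$. Hence they are nonnegative and nondecreasing on some $(0,\rho]$. Put $q=(\rho,\kappa\rho)\in B$. Along the segment from any point of $B_\rho$ to $q$, the coordinate $x_1$ increases and $x_2-\kappa x_1$ moves monotonically to $0$. So the segment stays in $B$, and $B_\rho\subset V(q)$. There are finitely many sets $B$, which proves the lemma.
\end{proof}

\end{document}
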